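# A Width–Coefficient Threshold for Randomly Initialized Neural Networks with Worst-Case Hölder Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lekang and Lamperski showed that, for any Lipschitz activation, a shallow network with bounded coefficient sum can be approximated by $R$ random neurons with error $O(R^{-1/(2n+4)})$ in input dimension $n$. This paper determines how far such a guarantee can be improved when the absolute values of the new coefficients may sum to at most $A$. In the worst case over activations of Hölder smoothness $s>0$, and for $A$ above a constant, the $L_2$ error is, up to logarithms,

$$\operatorname{median}\{R^{-s/(n+1)},\ A^{-2s},\ R^{-s/n}\}.$$

Hence accuracy $\varepsilon$ requires either as many neurons, in order, as a full grid of the parameter space, or a coefficient sum of nearly $\varepsilon^{-1/(2s)}$. The dimension is fixed, and the target parameters range over a compact set with nonempty interior and nonzero weights. The lower bound holds for every placement of the neurons in a fixed bounded set that does not depend on the target. The upper bound holds for sampling from any density bounded below near the target set. For $s\le1$ the same law holds in the supremum norm, which is the norm used in approximate model reference adaptive control.

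## I. Introduction

Adaptive controllers often cancel an unknown nonlinearity with a network whose hidden layer is frozen [2]. The designer then has two resources to spend: the number of neurons and the size of the output coefficients. The first sets the computational cost, and the second sets how strongly errors in individual neurons are amplified. This paper asks how one can be exchanged for the other when only the smoothness of the activation is specified.

The question arises from [1]. There, a base network with unknown parameters is mollified in parameter space and then sampled. For Lipschitz activations, optimizing the mollification factor in Theorem 2 of [1] gives $L_2$ error $O(R^{-1/(2n+4)})$. The construction also does not increase the coefficient sum in expectation. We will see that this second property limits the rate that any such construction can reach.

Known lower bounds for a frozen hidden layer mostly count dimensions. This is the approach of Barron [3], of [5] for random ReLUs, and of the Kolmogorov width estimates in [6], [7]. These bounds allow arbitrary coefficients, so they do not detect the effect of a coefficient constraint. In [4], the product of width and coefficient size needed for one ReLU is shown to grow exponentially with the dimension, and [6] removes the coefficient restriction from that result.

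On the positive side, random features are well understood when the target has a representing density that is square integrable [8], in $L_p$ with $p>1$ [9], or Hölder continuous [10]. A base network is given instead by an atomic measure. In [7], dictionaries with a smooth parameterization are approximated by local interpolation on a parameter grid, which here gives $R^{-s/(n+1)}$. Rates for smooth targets and particular activations appear in [11], [12]. In [13], coefficient bounds are used to prove inverse theorems for ReLU$^k$ networks, and [14] trades size against parameter magnitude for trained networks with a specially designed activation. We know of no earlier result that determines the joint dependence on width and coefficient sum in the setting of [1].

The main contribution is an activation for which the parameter grid cannot be beaten in order unless the coefficient sum grows like a power of $R$. For Lipschitz activations and any fixed coefficient budget above a constant, it follows that the optimal exponent is exactly $1/(n+1)$, although a dimension count gives only $1/n$. A second result shows that the power of $R$ in this threshold is the correct one, at every smoothness level.

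Sections II and III fix the notation and the problem. Section IV constructs the hard activation and gives the lower bound. Section V gives the matching bound for random parameters. Section VI treats the supremum norm and adaptive control, and Section VII lists what remains open.

## II. Notation

For $x\in\mathbb R^n$ put $X=[x^\top\ 1]^\top$. A parameter $\gamma=(w,b)\in\mathbb R^{n+1}$ defines the neuron $\phi_\gamma(x)=\sigma(\gamma^\top X)$. We reserve $\tau=(w_\tau,b_\tau)$ for parameters of targets.

On a bounded set $\mathcal B\subset\mathbb R^n$, $\|\cdot\|_{\mathcal B}$ is the $L_2$ norm for the uniform probability measure and $\|\cdot\|_\infty$ is the supremum norm. The inner product of $L_2(\mathbb R^n)$ is $\langle\cdot,\cdot\rangle$, and $\hat g(\xi)=\int g(x)e^{-i\xi^\top x}dx$.

Positive constants $c,C$ may change from line to line. They depend only on $n$, $s$, the sets in Assumption 1 and, in the upper bounds, the number $P_{\min}$ of Section V.

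## III. Background on Approximation with Bounded Coefficients

**Assumption 1.** *The input set $\mathcal B$ is bounded and measurable with nonempty interior. The target parameter set $\Upsilon\subset(\mathbb R^n\setminus\{0\})\times\mathbb R$ is compact with nonempty interior. The approximating parameters lie in a bounded set $\Omega$ that contains the $r_0$-neighborhood of $\Upsilon$, for some $r_0>0$.*

This assumption is in force throughout. For $s>0$ let $d=\lceil s\rceil-1$. The class $\mathcal A_s$ consists of the $\sigma\in C^d(\mathbb R)$ with

$$|\sigma^{(i)}(0)|\le1\quad(0\le i\le d),\qquad |\sigma^{(d)}(t)-\sigma^{(d)}(t')|\le|t-t'|^{s-d}.$$

Up to scaling, $\mathcal A_1$ is the Lipschitz class of [1].

A *base network* is a finite sum $f=\sum_i\theta_i\phi_{\tau_i}$ with $\tau_i\in\Upsilon$ and $\sum_i|\theta_i|\le1$. Given $\gamma_1,\dots,\gamma_R\in\Omega$ and a *budget* $A\in[1,\infty]$, define

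$$\mathcal E_A(f)=\inf_{\|\vartheta\|_1\le A}\Big\|f-\sum_{j=1}^R\vartheta_j\phi_{\gamma_j}\Big\|_{\mathcal B}.$$

We write $\mathcal E_A^\infty(f)$ for the same quantity in the supremum norm. All results are expressed through

$$\Lambda(R,A)=\operatorname{median}\{R^{1/(n+1)},\ A^2,\ R^{1/n}\}.$$

## IV. A Hard Activation

At resolution $1/K$, the neurons with a given weight direction occupy about $K^2$ cells, indexed by scale and bias. They lie near a function space of dimension about $K$. We choose the activation so that neurons in well separated cells are nevertheless almost orthogonal. The idea comes from radar waveform design, where time–frequency shifts of a random code are almost orthogonal; see [15]. Here dilations replace the frequency shifts.

### A. Construction

Let $\beta(t)=\exp(-1/(1-t^2))$ for $|t|<1$ and $\beta(t)=0$ otherwise. This is the bump used in [1]. We define two auxiliary functions.

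- The window $\chi\ge0$ is such that $\chi^2$ is a product of shifted and scaled copies of $\beta$, supported on a cube in $\mathcal B$, with $\int\chi^2=1$.
- The pulse $\psi$ is the real even function with $\hat\psi(\xi)$ proportional to $\sqrt{\beta(2|\xi|-5)}$ and $\int\psi^2=1$.

Then $\chi$ is smooth, and $\psi$ is a Schwartz function with spectrum in $2\le|\xi|\le3$. Let $D=1+\sup\{|\gamma^\top X|:\gamma\in\Omega,\ x\in\mathcal B\}$. For signs $\kappa_{k,i}=\pm1$ and amplitudes $a_k\in[0,1]$, set

$$S_k(t)=\sum_{|i|\le D2^k}\kappa_{k,i}\,\psi(2^kt-i),\qquad \sigma=\sum_{k\ge1}a_k2^{-ks}S_k. \tag{1}$$

If $s$ is an integer, we also require $\sum_ka_k\le2$.

We have $|S_k^{(m)}|\le C_m2^{km}$. The increment of the $k$th term of $\sigma^{(d)}$ is therefore at most $Ca_k2^{-k(s-d)}\min\{1,2^k|t-t'|\}$. Summing over $k$ gives $\sigma/C\in\mathcal A_s$.

Whenever a scale $k$ is fixed, we write

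$$K=2^k,\qquad \eta=\sqrt{k/K},\qquad u_\gamma(x)=\chi(x)S_k(\gamma^\top X),\qquad v_\gamma=\chi\phi_\gamma.$$

We also define

$$G(z)=\int(\psi*\psi)(z^\top X)\,\chi(x)^2dx,\qquad z\in\mathbb R^{n+1}.$$

**Lemma 1.** *We have $G(0)=1$ and $|G(z)|\le Ce^{-c\sqrt{|z|}}$. For any amplitudes as above, the signs can be chosen so that for all $k\ge1$, $\tau\in\Upsilon$ and $\gamma\in\Omega$,*

$$\big|\langle u_\tau,u_\gamma\rangle-G(K(\gamma-\tau))\big|\le C\eta, \tag{2}$$

$$\big|K^s\langle u_\tau,v_\gamma\rangle-a_kG(K(\gamma-\tau))\big|\le C\eta. \tag{3}$$

*Proof:* See Appendix II.

### B. The Obstruction at One Scale

**Lemma 2.** *There are constants $c$ and $k_0$ with the following property. Let $\sigma$ be as in Lemma 1, and let $k\ge k_0$ satisfy $a_k\ge k^{-2}$. Suppose that either*

*i) $R\le cK^{n+1}$ and $1\le A\le c\,a_kK^{1/2}k^{-n-3/2}$, or*

*ii) $R\le cK^n$, with $A$ arbitrary.*

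*Then there is a probability measure $\pi$ on $\Upsilon$ such that, for all $\gamma_1,\dots,\gamma_R\in\Omega$,*

$$\pi\{\tau:\mathcal E_A(\phi_\tau)\ge c\,a_kK^{-s}\}\ge1/6.$$

*This remains true if an arbitrary affine function may be added to the approximation.*

*Proof:* See Appendix III.

*Proof Sketch:* In case i), many small cubes of parameter space contain more almost orthogonal targets than available neurons. Neurons inside such a cube are too few to reproduce its targets. By (3), each neuron outside contributes only about $K^{-1/2}$ of what is missing, so the coefficient sum must be about $K^{1/2}$. Case ii) is a trace argument of the kind used in [6].

### C. Main Result

**Theorem 1.** *Let $s>0$, $R\in\mathbb N$, $A\in[1,\infty]$ and $\ell=\log(eR)$. There are $\sigma\in\mathcal A_s$ and a probability measure $\pi$ on $\Upsilon$ such that, for all $\gamma_1,\dots,\gamma_R\in\Omega$, the inequality*

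$$\mathcal E_A(\phi_\tau)\ge c\,\Lambda\big(R,A\ell^{\,n+3/2}\big)^{-s} \tag{4}$$

*holds on a set of $\tau$ with $\pi$-measure at least $1/6$.*

*If $s$ is not an integer, one activation serves for all $R$ and $A$. If $s$ is an integer, one activation serves for all $R$ and $A$ when the right side of (4) is replaced by $c\,\ell^{-2}\Lambda(R,A\ell^{\,n+7/2})^{-s}$.*

*Proof:* See Appendix III.

The neurons in Theorem 1 may be chosen with full knowledge of $\sigma$. By Fubini's theorem, every random rule for choosing them therefore has a fixed target neuron for which (4) holds with probability at least $1/6$.

**Remark 1.** The coefficients in [1] are $\vartheta_j=g(\gamma_j)/(RP(\gamma_j))$, where $P$ is the sampling density and $g$ is the mollified coefficient function. Thus $\mathbb E\|\vartheta\|_1\le\int|g|\le1$. Apply Theorem 1 with $s=1$ and $A=12$, together with Markov's inequality. For some target neuron, the error is at least $cR^{-1/(n+1)}$ with probability at least $1/12$. This holds for every probability mollifier and every sampling density on $\Omega$.

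**Remark 2.** For activations that are only bounded, the error bound in [1] has a term that does not decrease with $R$. Such a term is unavoidable. Indeed, $S_k$ is smooth and bounded uniformly in $k$. Lemma 2 ii) with a single nonzero amplitude shows that its error is at least $c$ when $R\le c2^{kn}$.

## V. Randomly Initialized Approximations

From here on, random parameters are drawn iid from a density $P$ on $\Omega$ with $P\ge P_{\min}>0$ on the $r_0$-neighborhood of $\Upsilon$.

### A. Approximating One Neuron

The first lemma is a leave-one-out argument with leverage scores, in the spirit of [8], [16].

**Lemma 3.** *Let $f_0,\dots,f_N$ be vectors in a real Hilbert space, each within $\delta\ge0$ of a subspace of dimension at most $N/8$. For at least half of the indices $j$, there are coefficients with*

$$\sum_{i\ne j}\vartheta_i^2\le1,\qquad \Big\|f_j-\sum_{i\ne j}\vartheta_if_i\Big\|\le4\delta.$$

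**Lemma 4.** *There are constants $h_0>0$ and $A_0\ge1$ such that, for $\sigma\in\mathcal A_s$, $\tau\in\Upsilon$ and $0<h\le h_0$,*

$$\mathbb P\big[\mathcal E_{A_0}(\phi_\tau)>Ch^s\big]\le Ce^{-cRh^{n+1}}, \tag{5}$$

$$\mathbb P\big[\mathcal E_{A_0h^{-1/2}}(\phi_\tau)>Ch^s\big]\le Ce^{-cRh^n}. \tag{6}$$

*Proofs:* See Appendix IV.

*Proof Sketch:* For (6), we keep only the neurons whose weight direction is within $O(h)$ of the target's. They lie near a space of dimension $O(1/h)$. Lemma 3 expresses a typical one through $O(1/h)$ others, with coefficient sum $O(h^{-1/2})$. An affine change of the input turns this typical neuron into the prescribed target.

### B. Approximating Base Networks

For $\nu\in(0,1)$ put $R_\nu=\max\{1,R/\log(eR/\nu)\}$.

**Theorem 2.** *Let $s>0$, $\sigma\in\mathcal A_s$ and $A\ge A_0$. Every base network $f$ satisfies*

$$\mathbb E\,\mathcal E_A(f)\le C\Lambda(R,A)^{-s}.$$

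*Moreover, with probability at least $1-\nu$, all base networks simultaneously satisfy $\mathcal E_A(f)\le C\Lambda(R_\nu,A)^{-s}$.*

*Proof:* See Appendix IV.

**Remark 3.** Theorems 1 and 2 give the expected error in the worst case over $\mathcal A_s$ and over base networks, for $A\ge A_0$:

| Budget | Worst-case error |
|---|---|
| $A\le R^{1/(2n+2)}\ell^{-n-3/2}$ | exact order $R^{-s/(n+1)}$ |
| intermediate | $A^{-2s}$, up to a power of $\ell$ |
| $A\ge R^{1/(2n)}$ | exact order $R^{-s/n}$ |

In the first range a larger budget does not improve the order of the error. In the second, more neurons improve it by at most logarithmic factors.

## VI. Application

### A. The Supremum Norm

The lower bound carries over because $\mathcal E_A^\infty\ge\mathcal E_A$. For the upper bound, the interpolation inequality in Lemma 2 of [1] would lose a power. We avoid this loss by mollifying the bias with a band-limited kernel.

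**Theorem 3.** *Let $0<s\le1$, $\sigma\in\mathcal A_s$ and $A\ge A_0$, with the constant $A_0$ enlarged if necessary. With probability at least $1-\nu$, all base networks satisfy*

$$\mathcal E_A^\infty(f)\le C\Lambda(R_\nu,A)^{-s}.$$

*Proof:* See Appendix V.

### B. Application to MRAC

Approximate model reference adaptive control (MRAC) writes each component of the plant nonlinearity as $f=\vartheta^\top\Psi+\epsilon_f$, where $\Psi=(\phi_{\gamma_1},\dots,\phi_{\gamma_R})$. Its analysis requires a uniform bound on $\epsilon_f$ [1], [2].

Suppose each entry of $\Psi$ is evaluated with an arbitrary error of size at most $\delta$. The best residual bound that covers all such errors is

$$\bar\varepsilon_\delta(f)=\inf_\vartheta\big(\|f-\vartheta^\top\Psi\|_\infty+\delta\|\vartheta\|_1\big).$$

**Corollary 1.** *Let $0<\delta\le R^{-1/(n+1)}$ and*

$$\varepsilon_*=\operatorname{median}\{R^{-1/n},\ \delta^{2/3},\ R^{-1/(n+1)}\}.$$

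*i) There is $\sigma\in\mathcal A_1$ such that, for all $\gamma_1,\dots,\gamma_R\in\Omega$, some $\tau\in\Upsilon$ has $\bar\varepsilon_\delta(\phi_\tau)\ge c\,\varepsilon_*\log^{-2n-3}(eR)$.*

*ii) For each $\sigma\in\mathcal A_1$, with probability at least $1-\nu$, all base networks have $\bar\varepsilon_\delta(f)\le C\varepsilon_*\log^{1/n}(eR/\nu)$.*

*Proof:* See Appendix V.

For a worst-case Lipschitz activation, reaching residual $\varepsilon$ with substantially fewer than $\varepsilon^{-(n+1)}$ neurons thus requires evaluating them to precision about $\varepsilon^{3/2}$. This statement concerns the residual assumed in the MRAC analysis. It is not a lower bound on the tracking error.

## VII. Conclusion and Future Directions

Under Assumption 1, the exponent $1/(2n+4)$ of [1] can be raised to $1/(n+1)$ with bounded coefficient sums, and no further. Every larger exponent $\alpha\le1/n$ costs a coefficient sum $R^{\alpha/2}$, up to logarithms, in the worst case over Lipschitz activations.

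The logarithmic gap in the intermediate range remains open, as does Theorem 3 for $s>1$. The hard activation is also specially constructed, and Theorem 1 makes no claim about standard activations such as ReLU. It would be useful to identify which activations exhibit the threshold.

## Appendix I. Standard Tools

**Decay of the bump transform.** The Gevrey estimate $|\beta^{(m)}|\le C^m(m!)^2$, followed by $m\approx c\sqrt{|\xi|}$ integrations by parts, gives the classical bound $|\hat\beta(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. Hence $\psi*\psi$ and the Fourier transform of $\chi^2$ have decay of the same form.

**Random signs.** Independent uniform signs satisfy

$$\mathbb E\exp\Big(\lambda\sum_iq_i\kappa_i\Big)\le\exp\Big(\frac{\lambda^2}2\sum_iq_i^2\Big). \tag{7}$$

If $\kappa'$ is an independent copy of $\kappa$, decoupling [17, Theorem 6.1.1] gives

$$\mathbb E\exp\Big(\lambda\sum_{i\ne j}M_{ij}\kappa_i\kappa_j\Big)\le\mathbb E\exp\Big(4\lambda\sum_{i\ne j}M_{ij}\kappa_i\kappa_j'\Big). \tag{8}$$

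**Bernstein's inequality.** A bounded function $g$ on $\mathbb R$ with spectrum in $[-T,T]$ satisfies $\sup|g'|\le T\sup|g|$.

**Extracting blocks.** Suppose $P\ge qQ$ for a probability law $Q$ and some $0<q<1$. Suppose a *block* of $N$ iid draws from $Q$, possibly with auxiliary randomness, succeeds with probability at least $1/4$.

Write $P=qQ+(1-q)P'$. Generate each of the $R$ samples by first choosing its component. Take the $Q$-samples in order from an infinite sequence of independent blocks. Two Chernoff bounds show that, except with probability $Ce^{-cRq/N}$, the samples contain the first $\lceil Rq/(32N)\rceil$ successful blocks. The successful blocks of the infinite sequence are iid, with the law of a block conditioned on success.

## Appendix II. Proof of Lemma 1

**Decay of $G$.** Let $\rho=\psi*\psi$, so that $G(0)=\rho(0)=1$. Write $z=(z_w,z_b)$.

If $|z_b|\ge2|z_w|\sup_{x\in\mathcal B}|x|$, then $|z^\top X|\ge c|z|$ on $\mathcal B$, and the decay of $\rho$ gives the bound. Otherwise $|z_w|\ge c|z|$, and

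$$|G(z)|\le\frac1{2\pi}\int_{2\le|\xi|\le3}|\hat\rho(\xi)|\,\big|\widehat{\chi^2}(-\xi z_w)\big|\,d\xi\le Ce^{-c\sqrt{|z|}}.$$

**Means.** Take all signs independent and uniform, and fix $k,\tau,\gamma$. The function $y\mapsto\psi(t-y)\psi(t'-y)$ has spectrum in $[-6,6]\subset(-2\pi,2\pi)$. Poisson summation therefore gives

$$\sum_{i\in\mathbb Z}\psi(t-i)\psi(t'-i)=\rho(t-t').$$

When $|t|,|t'|\le(D-1)K$, the terms with $|i|>DK$ sum to $O(1/K)$. Thus

$$\mathbb E\langle u_\tau,u_\gamma\rangle=G(K(\gamma-\tau))+O(1/K).$$

**Fluctuations at scale $k$.** For a Schwartz function $g$, put

$$m_i(g)=\int_{\mathcal B}|g(K\tau^\top X-i)|\,dx.$$

Since $|w_\tau|\ge c$, we have $m_i(g)\le C_g/K$. Also $\sum_im_i(g)\le C_g$. Hence

$$\sum_im_i(g)^2\le C_g^2/K. \tag{9}$$

The centered variable $\langle u_\tau,u_\gamma\rangle-\mathbb E\langle u_\tau,u_\gamma\rangle$ equals $\sum_{i\ne j}M_{ij}\kappa_{k,i}\kappa_{k,j}$, where

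$$M_{ij}=\int\chi^2\,\psi(K\tau^\top X-i)\,\psi(K\gamma^\top X-j)\,dx.$$

These entries satisfy $\sum_j|M_{ij}|\le Cm_i(\psi)$. Apply (8), condition on $\kappa'$, and use (7) and (9). The moment generating function of the centered variable is at most $e^{C\lambda^2/K}$.

**Other scales.** We have $K^s\langle u_\tau,v_\gamma\rangle-a_k\langle u_\tau,u_\gamma\rangle=\sum_i\kappa_{k,i}q_i$, where

$$q_i=\sum_{l\ne k}a_l2^{(k-l)s}\int\chi^2\,\psi(K\tau^\top X-i)\,S_l(\gamma^\top X)\,dx.$$

For $l>k$, the integral is at most $Cm_i(\psi)$ in absolute value.

For $l<k$, fix an integer $m>s$. Since $\hat\psi$ vanishes near zero, $\psi=g^{(m)}$ for a Schwartz function $g$. Integrating by parts $m$ times in the direction $w_\tau$ bounds the integral by $C2^{(l-k)m}m_i(g)$.

Both sums over $l$ are geometric, so (9) gives $\sum_iq_i^2\le C/K$. The $q_i$ do not involve the signs at scale $k$. By (7), this contribution also has moment generating function at most $e^{C\lambda^2/K}$.

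**Uniformity.** It follows that, at a fixed pair $(\tau,\gamma)$, the bounds (2) and (3) with a large constant $C_1$ fail with probability at most $Ce^{-cC_1^2k}$.

The expressions in (2) and (3) are Hölder continuous in $(\tau,\gamma)$, with exponent $\min\{s,1\}$ and constant $CK^{s+1}$. Up to an error $O(1/K)$, it thus suffices to check them on a net with at most $K^C$ points. For large $C_1$, the failure probabilities summed over all net points and all $k$ total less than one. ∎

## Appendix III. Proofs of Lemma 2 and Theorem 1

Below, $F$ denotes an affine function plus $\sum_j\vartheta_j\phi_{\gamma_j}$, with $\|\vartheta\|_1\le A$. We use $\|\chi g\|_{L_2(\mathbb R^n)}\le C\|g\|_{\mathcal B}$ throughout.

### A. Lemma 2, Case i)

Choose a constant $\Delta\ge1$ such that

$$\sum_{z\in\Delta\mathbb Z^{n+1}\setminus\{0\}}|G(z)|\le1/8. \tag{10}$$

Let $L=\lceil C_1k^2\rceil$, with $C_1$ so large that $|G(z)|\le C/K$ whenever $|z|\ge L$. Put $T=L^{n+1}$.

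For large $k$, the set $\Upsilon$ contains at least $c_1K^{n+1}/T$ disjoint cubes of side $3L\Delta/K$. In the central third of each cube, place a grid of $T$ points with spacing $\Delta/K$. Let $\pi$ be uniform on all these points.

If $R\le c_1K^{n+1}/8$, at least half of the cubes contain at most $T/4$ of the $\gamma_j$. Fix one of them, with grid points $\tau_1,\dots,\tau_T$, and define

$$Ug=(\langle u_{\tau_i},g\rangle)_{i=1}^T\in\mathbb R^T.$$

By (2) and (10), the Gram matrix of the $u_{\tau_i}$ has norm at most $9/8+CT\eta$. Hence $\|U\|\le2$ for large $k$.

Let $e_1,\dots,e_T$ be the standard basis. Estimate (3) gives

$$\|K^sUv_{\tau_i}-a_ke_i\|_2\le a_k/8+C\sqrt T\eta. \tag{11}$$

If $\gamma_j$ is outside the cube, then $K|\gamma_j-\tau_i|\ge L$ for every $i$. Therefore

$$\|K^sUv_{\gamma_j}\|_2\le C\sqrt T\eta. \tag{12}$$

Let $W\subset\mathbb R^T$ be spanned by the $Uv_{\gamma_j}$ with $\gamma_j$ inside the cube and the $U(\chi g)$ with $g$ affine. For large $k$ we have $\dim W\le T/4+n+1\le T/2$, so

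$$\sum_i\operatorname{dist}(e_i,W)^2=T-\dim W\ge T/2.$$

Each term is at most one. Thus at least a third of the indices have $\operatorname{dist}(e_i,W)\ge1/2$.

For such an index, apply $K^sU$ to $\chi(\phi_{\tau_i}-F)$ and use (11) and (12):

$$\frac{a_k}2\le\frac{a_k}8+C(1+A)\sqrt T\eta+CK^s\|\phi_{\tau_i}-F\|_{\mathcal B}.$$

Here $\sqrt T\eta\le Ck^{n+3/2}K^{-1/2}$. The assumed bound on $A$ makes the middle term at most $a_k/8$. Hence $\|\phi_{\tau_i}-F\|_{\mathcal B}\ge ca_kK^{-s}$. This holds for a third of the points in half of the cubes. ∎

### B. Lemma 2, Case ii)

Choose a cube $\Upsilon_0\subset\Upsilon$ on which $0.99r\le|w_\tau|\le1.01r$ for some $r>0$. Let $\pi$ be uniform on $\Upsilon_0$. Let $\Pi$ be the Fourier projection in $L_2(\mathbb R^n)$ onto the annulus $1.75rK\le|\omega|\le3.5rK$.

**Isolating scale $k$.** The function $\chi(x)S_l(\tau^\top X)$ has Fourier transform

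$$\frac1{2\pi}\int\hat S_l(\xi)e^{i\xi b_\tau}\hat\chi(\omega-\xi w_\tau)\,d\xi.$$

On the support of $\hat S_l$, the point $\xi w_\tau$ is inside the annulus if $l=k$ and outside it otherwise. In both cases its distance to the boundary is at least $c\max\{2^l,K\}$.

The $L_1(\mathbb R)$ and $L_\infty(\mathbb R)$ norms of $S_l$ are bounded by $C$. Hence $\|S_l\|_{L_2}\le C$ and $\|\hat S_l\|_{L_1}\le C2^{l/2}$. Since $\hat\chi$ decays faster than every power, Minkowski's inequality and summation over $l$ give

$$\|K^s\Pi v_\tau-a_ku_\tau\|_{L_2}\le C/K. \tag{13}$$

**Counting dimensions.** Let $g\in L_2(\mathbb R^n)$. Extend the integral over $\tau$ to $\mathbb R^{n+1}$ and apply Plancherel's theorem, first in $b$ and then in $w$:

$$\int|\langle g,u_\tau\rangle|^2d\pi\le C\iint|\hat S_k(\xi)|^2\,|\widehat{g\chi}(-\xi w)|^2\,dw\,d\xi\le CK^{-n}\|g\|_{L_2}^2.$$

Let $W$ be spanned by the $\Pi v_{\gamma_j}$ and the $\Pi(\chi g)$ with $g$ affine. Summing the last inequality over an orthonormal basis of $W$ gives

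$$\int\|\operatorname{proj}_Wu_\tau\|_{L_2}^2\,d\pi\le C(R+n+1)K^{-n}\le1/32,$$

for small $c$ and large $k$. So the projection has norm at most $1/4$ on a set of $\pi$-measure at least $1/2$.

By (2), $\|u_\tau\|_{L_2}\ge3/4$ for large $k$. On that set, therefore, $\operatorname{dist}(u_\tau,W)\ge1/2$. Now (13) yields

$$CK^s\|\phi_\tau-F\|_{\mathcal B}\ge a_k/2-C/K\ge a_k/4,$$

where the last step uses $a_k\ge k^{-2}$. ∎

### C. Theorem 1

Write $\Lambda=\Lambda(R,A\ell^{\,n+3/2})$. Let $K=2^k$ be the least power of two that is at least $C_2\Lambda$, where $C_2$ is a large constant. Then $k_0\le k\le C\ell\log C_2$. Take $a_k=1$ and all other amplitudes zero.

If $\Lambda=R^{1/n}$, case ii) of Lemma 2 applies. Otherwise $\Lambda=\max\{R^{1/(n+1)},A^2\ell^{2n+3}\}$, and so

$$R\le(K/C_2)^{n+1},\qquad Ak^{n+3/2}\le(C\log C_2)^{n+3/2}C_2^{-1/2}K^{1/2}.$$

For large $C_2$, case i) applies. Dividing $\sigma$ by a constant places it in $\mathcal A_s$ and proves (4).

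For noninteger $s$, use $a_l=1$ for all $l$ instead. For integer $s$, use $a_l=l^{-2}$ and repeat the argument with $n+7/2$ in place of $n+3/2$. In both cases Lemma 1 supplies one choice of signs for all scales. ∎

## Appendix IV. Proofs of Lemmas 3 and 4 and Theorem 2

### A. Lemma 3

Write $f_i=g_i+r_i$, with $g_i$ in the subspace and $\|r_i\|\le\delta$. Let $H$ be the orthogonal projection of $\mathbb R^{N+1}$ onto $\{z:\sum_iz_ig_i=0\}$. Then

$$\sum_j(1-H_{jj})\le N/8,\qquad \sum_j\Big\|\sum_iH_{ij}f_i\Big\|^2=\sum_j\Big\|\sum_iH_{ij}r_i\Big\|^2\le(N+1)\delta^2.$$

At most a quarter of the indices have $H_{jj}<1/2$. At most a quarter have $\|\sum_iH_{ij}f_i\|>2\delta$.

For any other $j$, take $\vartheta_i=-H_{ij}/H_{jj}$. The error is at most $4\delta$. Since $H^2=H$, we also have $\sum_{i\ne j}\vartheta_i^2=(1-H_{jj})/H_{jj}\le1$. ∎

### B. Lemma 4

**Coordinates.** Put $t=\tau^\top X$. Let $y\in\mathbb R^{n-1}$ be orthonormal coordinates of the part of $x$ perpendicular to $w_\tau$. Every affine function of $x$ has a unique form $at+b+u^\top y$. When $n=1$, the variables $u$ and $y$ are absent.

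We use $p=(a,b,u)$ in place of $\gamma$, so the target is $(1,0,0)$. Both changes of variables and their inverses are bounded uniformly over $\tau\in\Upsilon$.

For $a>0$, identify $p$ with the map $(t,y)\mapsto(at+b+u^\top y,y)$. Then

$$\phi_p\circ p_0^{-1}=\phi_{p\circ p_0^{-1}},\qquad p\circ p_0^{-1}=\Big(\frac a{a_0},\ b-\frac{ab_0}{a_0},\ u-\frac{au_0}{a_0}\Big).$$

Define the box

$$\mathcal U(r,h)=\{|a-1|\le r,\ |b|\le r,\ \|u\|_\infty\le h\}.$$

Fix a constant $r_1\le1/8$ such that $\mathcal U(5r_1,5r_1)$ corresponds to parameters within $r_0$ of $\tau$. Let $h\le r\le r_1$. For $p_0\in\mathcal U(r,h)$, the map $p\mapsto p\circ p_0^{-1}$ sends $\mathcal U(r,h)$ into $\mathcal U(4r,4h)$ with constant Jacobian $1/a_0$. Fix a cube $Z$ of bounded size that contains $p_0^{-1}(\mathcal B)$ for all such $p_0$.

**Two subspaces.** Taylor's theorem shows that every $\phi_p$ with $p\in\mathcal U(r,h)$ is uniformly within $Ch^s$ on $Z$ of a space of dimension $m$, in each of two cases.

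- If $r=h$, the argument of $\sigma$ is $t+O(h)$. Use the span of the products of $\sigma^{(i)}(t)$ with polynomials in $(t,y)$ of degree at most $i$, for $i\le d$. Here $m\le C$.
- If $r=r_1$, cut $Z$ into slabs of width $h$ in $t$. On each slab the argument of $\sigma$ varies by $O(h)$. Use piecewise polynomials in $(t,y)$ of degree at most $d$. Here $m\le C/h$.

**A successful block.** Let $N=8m$, and draw $p_0,\dots,p_N$ independently and uniformly from $\mathcal U(r,h)$. By Lemma 3 in $L_2(Z)$ and exchangeability, with probability at least $1/2$ there is $\vartheta$ such that

$$\|\vartheta\|_2\le1,\qquad\Big\|\phi_{p_0}-\sum_{j=1}^N\vartheta_j\phi_{p_j}\Big\|_{L_2(Z)}\le Ch^s.$$

Fix a value of $p_0$ for which the conditional probability is at least $1/2$. Let $Q$ be the law of $p_1\circ p_0^{-1}$.

Composing with $p_0^{-1}$ shows that, with probability at least $1/2$, a block of $N$ draws from $Q$ approximates $\phi_\tau$ within $Ch^s$ in $\|\cdot\|_{\mathcal B}$. Its coefficient sum is at most $\sqrt N$.

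The law $Q$ is uniform on a set of volume at least $cr^2h^{n-1}$, on which $P\ge P_{\min}$. Hence $P\ge qQ$ with $q=cr^2h^{n-1}$. Now apply block extraction. The case $r=h$ has $q/N\ge ch^{n+1}$ and $\sqrt N\le C$, which gives (5). The case $r=r_1$ has $q/N\ge ch^n$ and $\sqrt N\le Ch^{-1/2}$, which gives (6). ∎

### C. Theorem 2

Adding approximations of individual neurons gives

$$\mathcal E_A\Big(\sum_i\theta_i\phi_{\tau_i}\Big)\le\sum_i|\theta_i|\,\mathcal E_A(\phi_{\tau_i})$$

for a base network. It therefore suffices to treat neurons. The zero approximation gives $\mathcal E_A(\phi_\tau)\le C$, which covers every case below with scale larger than $h_0$.

**Expectation.** Let $h_1=\max\{R^{-1/n},A_0^2A^{-2}\}$. For $h\ge h_1$, the budget in (6) is at most $A$. Applying (6) at the scales $2^ih_1$ yields

$$\mathbb E\,\mathcal E_A(\phi_\tau)\le Ch_1^s\Big(1+\sum_{i\ge0}2^{is}e^{-c2^{in}}\Big)\le Ch_1^s.$$

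In the same way, (5) gives the bound $CR^{-s/(n+1)}$. The first claim follows because

$$\Lambda(R,A)^{-1}=\min\big\{R^{-1/(n+1)},\ \max\{R^{-1/n},A^{-2}\}\big\}.$$

**Simultaneous bound.** We may assume $R_\nu>1$. Let $h$ be the smaller of

$$C_1R_\nu^{-1/(n+1)}\qquad\text{and}\qquad C_1\max\{R_\nu^{-1/n},A_0^2A^{-2}\},$$

and use (5) or (6), respectively.

Since $h\ge1/R$, the set $\Upsilon$ has a net of mesh $h^{\max\{s,1\}}$ with at most $CR^C$ points. Every target neuron is uniformly within $Ch^s$ of a neuron from this net. For large $C_1$, the total failure probability on the net is at most

$$CR^C\exp\big(-cC_1^n\log(eR/\nu)\big)\le\nu.\qquad∎$$

## Appendix V. Proofs of Theorem 3 and Corollary 1

### A. Theorem 3

A sample within distance $h$ of $\tau$ approximates $\phi_\tau$ uniformly within $Ch^s$, with coefficient one. This proves (5) for $\mathcal E^\infty$. We will show that, for small $h$,

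$$\mathbb P\big[\mathcal E^\infty_{A_0h^{-1/2}}(\phi_\tau)>Ch^s\big]\le Ch^{-C}e^{-cRh^n}. \tag{14}$$

The union bound in the proof of Theorem 2 absorbs the factor $h^{-C}$ and then finishes the proof. We keep the coordinates $(t,y)$ of Appendix IV.

**Mollification.** Let $J$ be a Schwartz probability density with spectrum in $[-1,1]$. It can be obtained by normalizing the square of a real Schwartz function with spectrum in $[-1/2,1/2]$. Define

$$\sigma_h(t)=\int\sigma(t+h\xi)J(\xi)\,d\xi.$$

Then $|\sigma_h-\sigma|\le Ch^s$. Since $\int J'=0$, we also have $|\sigma_h'|\le Ch^{s-1}$. The spectrum of $\sigma_h'$ lies in $[-1/h,1/h]$, so Bernstein's inequality gives $|\sigma_h^{(m)}|\le Ch^{s-m}$ for all $m\ge1$.

Take $m=\lceil C_1/h\rceil$, and let $T$ be the Taylor polynomial of $\sigma_h$ at zero of degree less than $m$. For large $C_1$,

$$|\sigma_h-T|\le Ch^s2^{-m}$$

on a fixed interval containing all arguments of $\sigma_h$ used below.

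**An exact relation.** Let $N=8m$. The polynomials $T(at+b)$ lie in a space of dimension $m$. Apply Lemma 3 with $\delta=0$, and fix and invert $p_0$ as in Appendix IV, now in the variable $t$ alone.

This gives a law for $(a,b)$ with bounded density, supported in $|a-1|\le4r_1$, $|b|\le4r_1$. With probability at least $1/2$, $N$ draws from it admit a polynomial identity

$$T(t)=\sum_{j=1}^N\vartheta_jT(a_jt+b_j),\qquad\|\vartheta\|_2\le1. \tag{15}$$

Choose the solution of least norm. As $(1+\sqrt N)2^{-m}\le C$, the same relation holds for $\sigma_h$ with error $Ch^s$.

**Replacing mollified neurons by samples.** Independently draw $\xi_j$ from $J$ and $u_j$ uniformly from $[-h,h]^{n-1}$. Consider the neurons

$$f_j(x)=\sigma\big(a_j(t+u_j^\top y)+b_j+h\xi_j\big).$$

Condition on pairs $(a_j,b_j)$ for which (15) holds, and write $\mathbb E'$ for the remaining expectation. The $u_j$ have a common law, so for every $x\in\mathcal B$,

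$$\sum_j\vartheta_j\mathbb E'f_j(x)=\mathbb E'\sigma_h(t+u_1^\top y)+O(h^s)=\phi_\tau(x)+O(h^s).$$

The variables $Y_j=h^{-s}\vartheta_j(f_j(x)-\mathbb E'f_j(x))$ are independent and centered. They satisfy $|Y_j|\le C|\vartheta_j|(1+|\xi_j|)$.

Call the block successful if (15) holds and, for all $j$,

$$|\vartheta_j\xi_j|\le M\qquad\text{and}\qquad h|\xi_j|\le r_1.$$

By Chebyshev's inequality, the success probability is at least $1/2-C/M^2-CNh^2$. This exceeds $1/4$ for a large constant $M$ and small $h$.

On the event $|\vartheta_j\xi_j|\le M$, the variable $Y_j$ is bounded by a constant. For a suitable $C\ge1$, therefore,

$$\mathbb I_{\{|\vartheta_j\xi_j|\le M\}}\,e^{\pm Y_j}\le1\pm Y_j+CY_j^2.$$

This also holds off the event, because the right side is nonnegative. Take expectations, multiply over $j$, and use $\sum_j\vartheta_j^2\le1$. The block error $E=\phi_\tau-\sum_j\vartheta_jf_j$ then satisfies

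$$\mathbb E\big[e^{\pm E(x)/h^s}\,\big|\,\text{success}\big]\le C\qquad(x\in\mathcal B). \tag{16}$$

**Averaging blocks.** Let $Q$ be the law of the parameter $(a_j,b_j+h\xi_j,a_ju_j)$, conditioned on $h|\xi_j|\le r_1$. It is supported in $\mathcal U(5r_1,2h)$ and has density at most $Ch^{1-n}$. Thus $P\ge ch^{n-1}Q$. This conditioning does not lower the success probability, and it does not change the law of a successful block.

By block extraction, except with probability $Ce^{-cRh^n}$, the samples contain the first $L=\lceil cRh^n\rceil$ successful blocks. Average their approximations. The coefficient sum is at most $\sqrt N\le Ch^{-1/2}$.

By (16) and Markov's inequality, the averaged error exceeds a sufficiently large multiple of $h^s$ at a fixed $x$ with probability at most $2e^{-L}$. The averaged error is also $s$-Hölder with constant $Ch^{-1/2}$. A union bound over a net of $\mathcal B$ with mesh $h^{1+1/(2s)}$ proves (14). ∎

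### B. Corollary 1

**Part i).** If $\delta^{2/3}<\varepsilon_*$, then $\varepsilon_*=R^{-1/n}$, and Theorem 1 with $A=\infty$ applies.

Otherwise apply Theorem 1 with $A=\delta^{-1/3}$. Coefficients within this budget have error at least $c\varepsilon_*\log^{-2n-3}(eR)$ on some target neuron. Coefficients outside it have $\delta\|\vartheta\|_1>\delta^{2/3}\ge\varepsilon_*$.

**Part ii).** If $\delta^{2/3}\le\varepsilon_*$, apply Theorem 3 with $A=A_0\delta^{-1/3}$. Otherwise $\varepsilon_*=R^{-1/(n+1)}\ge\delta$, and we apply it with $A=A_0$.

In both cases $\delta A\le A_0\varepsilon_*$ and $\Lambda(R_\nu,A)^{-1}\le\varepsilon_*\log^{1/n}(eR/\nu)$. ∎
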